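\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\dsf}{\text{DSF}}
\newcommand{\rni}[1]{\text{RNI}({#1})}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\nnreals}{\mathbb{R}^{\ge0}}
\newcommand{\preals}{\mathbb{R}^{>0}}
\newcommand{\pee}{\mathbb{P}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\begin{document}

\title{A Short Proof of the Proxy Theorem for Digit Serial Methods\\
{\large\it (with a proof of its corollary that avoids convexity)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
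We give short proofs of the Proxy Theorem of Ferguson, Bingham, Erk\"ok, Harrison and Leslie-Hurd, and of its corollary, with no added hypotheses.
The theorem bounds the errors of a digit serial method that selects each digit by rounding a proxy, provided that the relative error of the proxy has a bound non-decreasing in the size of the tail.
Under a further posynomial hypothesis, the corollary says that these bounds are largest at an endpoint of any closed bounded interval of positive inputs.
We read the theorem, along with the digit bound, off the three gaps in one list of four numbers.
For the corollary we use the monotonicity of monomials and the classical trick of taking powers, in place of derivatives and convex functions.
\end{abstract}

\section{Introduction}

A digit serial method (DSM) approximates a real number $V$ by producing one digit per step, most significant first.
The error left after a step, suitably rescaled, is called the tail.
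Ideally the next digit would be chosen from the tail, but in division and square root the tail is not directly available, and a computable proxy takes its place.
The Proxy Theorem of Ferguson, Bingham, Erk\"ok, Harrison and Leslie-Hurd~\cite[Theorem~5.1]{fbehl} bounds the resulting tails and proxies, assuming a monotone bound on the relative error of the proxy.
If that bound also preserves a certain class of posynomials, then~\cite[Corollary~5.3]{fbehl} reduces an interval of positive values of $V$ to its two endpoints.

The contribution of this paper is a simpler proof of this pair of results, which appear below as Theorem~\ref{thm:proxy} and Corollary~\ref{cor:endpoint}.
Nothing from~\cite{fbehl} is used without proof.
\begin{itemize}
\item In~\cite{fbehl} the tail, proxy and digit bounds come from three separate calculations, two of which pass through an auxiliary ``complementary'' selection function.
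Here we list four numbers and bound the three gaps between neighbors.
The first two gaps add up to the proxy bound, the last two give the next tail bound, and all three give the digit bound.
The tools are still induction and the triangle inequality, as in~\cite{fbehl}; the saving is that one estimate serves all three purposes.
\item For the corollary the method changes.
The proof in~\cite{fbehl} differentiates twice, deduces convexity, and quotes the maximum principle for convex functions.
Its HOL Light version loads an analysis library for this purpose.
We start instead from the evident inequality $p(u)\le p(a)+p(b)$, for a posynomial $p$ and $0<a\le u\le b$, and apply it to the powers of $p$.
This needs only closure under products, which the original proof requires as well.
\end{itemize}

Digit recurrences are treated at length in~\cite{el}, and high-radix selection by rounding in~\cite{elm,lm}.
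The framework, notation and applications below are those of~\cite{fbehl}, which contains the only earlier proofs of the two results known to us.
Bounding a sequence by a monotone recurrence is standard; see, for example,~\cite{lp}.
Removing a constant by taking powers is the ``tensor power trick''~\cite{tao}, and our use of it is modeled on the proof of the maximum modulus principle usually attributed to Landau.

\section{Basic DSM}

Write $\nats=\{0,1,\ldots\}$.
Fix integer \emph{radices} $\beta_1,\beta_2,\ldots\ge2$, and put $B_i\equiv\beta_1\cdots\beta_i$, with $B_0\equiv1$.
A real number $V$ and integer \emph{digits} $v_1,v_2,\ldots$ determine the \emph{heads} and \emph{tails}
\[
\forall i\in\nats:\quad H_i\equiv\sum_{j=1}^{i}\frac{v_j}{B_j},\qquad T_i\equiv B_i(V-H_i).
\]
Thus $H_i$ misses $V$ by $\abs{T_i}/B_i$, and
\begin{equation}\label{eq:tail}
T_0=V,\qquad T_{i+1}=\beta_{i+1}T_i-v_{i+1}.
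\end{equation}

\begin{defn}
A \emph{digit selection function} $\dsf:\reals\to\ints$ belongs to $\rni{\Omega}$ if $\abs{z-\dsf(z)}\le\Omega$ for every real $z$.
\end{defn}

For each $i\ge1$ fix a number $\Omega_i$ and a function $\dsf_i\in\rni{\Omega_i}$; necessarily $\Omega_i\ge0$.
The basic DSM chooses $v_{i+1}=\dsf_{i+1}(\beta_{i+1}T_i)$.

\section{DSM Using a Proxy}

Algorithm~\ref{alg:proxy} chooses the digit from a proxy $T_i^p$ instead.
The relative error of the proxy is described by a real-valued function $\psi_i$.

\begin{algorithm}[ht]
\caption{The proxy method of~\cite{fbehl}, for $V\in\nnreals$.\label{alg:proxy}}
\begin{algorithmic}[0]
\State $T_0:=V$
\For{$i:=0,1,2,\ldots$}
\State $T_i^p:=(1+\psi_i(V,T_i))\,T_i$
\State $v_{i+1}:=\dsf_{i+1}(\beta_{i+1}T_i^p)$
\State $T_{i+1}:=\beta_{i+1}T_i-v_{i+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Given functions $\Psi_i:\nnreals\times\reals\to\reals$, define for $u\in\nnreals$ and $i\in\nats$
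\begin{equation}\label{eq:tau}
\begin{aligned}
\tau_0(u)&\equiv u, &\qquad \delta_i(u)&\equiv\Psi_i(u,\tau_i(u))\,\tau_i(u),\\
\tau_{i+1}(u)&\equiv\beta_{i+1}\delta_i(u)+\Omega_{i+1}, & \tau_i^p(u)&\equiv\tau_i(u)+\delta_i(u).
\end{aligned}
\end{equation}
Eliminating $\delta_i$ gives exactly the functions $\tau_i$ and $\tau_i^p$ of~\cite{fbehl}.

\begin{thm}[Proxy Theorem]\label{thm:proxy}
Let $V\in\nnreals$.
For each $i\in\nats$, assume that $\Psi_i(V,\cdot)$ is non-decreasing on $\nnreals$ and that $\abs{\psi_i(V,t)}\le\Psi_i(V,\abs{t})$ for all real $t$.
Then Algorithm~\ref{alg:proxy} satisfies, for every $i\in\nats$,
\[
\abs{T_i}\le\tau_i(V),\qquad
\abs{T_i^p}\le\tau_i^p(V),\qquad
\abs{v_{i+1}}\le\floor{\beta_{i+1}\tau_i^p(V)+\Omega_{i+1}}.
\]
\end{thm}

\begin{proof}
Evaluate the functions in~\eqref{eq:tau} at $V$.
Assume inductively that $\abs{T_i}\le\tau_i$, as holds for $i=0$.
Then $\abs{\psi_i(V,T_i)}\le\Psi_i(V,\abs{T_i})\le\Psi_i(V,\tau_i)$, so $\abs{T_i^p-T_i}\le\delta_i$.
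Since also $\dsf_{i+1}\in\rni{\Omega_{i+1}}$, each label in
\[
0\;\xleftrightarrow{\quad\tau_i\quad}\;T_i
\;\xleftrightarrow{\quad\delta_i\quad}\;T_i^p
\;\xleftrightarrow{\;\Omega_{i+1}/\beta_{i+1}\;}\;\frac{v_{i+1}}{\beta_{i+1}}
\]
bounds the distance between its two neighbors.
Adding the first two labels gives $\abs{T_i^p}\le\tau_i^p$.
Adding all three gives the bound on the integer $v_{i+1}$.
Adding the last two and multiplying by $\beta_{i+1}$ gives $\abs{T_{i+1}}\le\tau_{i+1}$, which closes the induction.
\end{proof}

\begin{defn}
The class $\pee$ consists of the functions on $\preals$ that are finite sums of \emph{monomials} $u\mapsto cu^n$, with $c\in\nnreals$ and $n\in\ints$.
\end{defn}

This is the class of posynomials used in~\cite{fbehl}.
It contains the identity and the non-negative constants, and it is closed under sums.
It is closed under products because a product of monomials is a monomial.

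\begin{cor}\label{cor:endpoint}
Assume that $u\mapsto\Psi_i(u,p(u))$ belongs to $\pee$ for every $i\in\nats$ and $p\in\pee$.
If $0<a\le u\le b$, then for every $i\in\nats$,
\begin{align*}
\tau_i(u)&\le t_i\equiv\max(\tau_i(a),\tau_i(b)),\\
\tau_i^p(u)&\le t_i^p\equiv\max(\tau_i^p(a),\tau_i^p(b)).
\end{align*}
\end{cor}

\begin{proof}
A monomial is non-negative and monotone, so its value at $u$ is at most the sum of its values at $a$ and $b$.
Summing over monomials, $p(u)\le p(a)+p(b)$ for every $p\in\pee$.
Apply this to the power $p^N\in\pee$, for an integer $N\ge1$:
\[
p(u)\le\bigl(p(a)^N+p(b)^N\bigr)^{1/N}\le2^{1/N}\max(p(a),p(b)).
\]
Letting $N\to\infty$ gives $p(u)\le\max(p(a),p(b))$.
This applies to every $\tau_i$ and $\tau_i^p$, because~\eqref{eq:tau} builds them from the identity by operations that preserve $\pee$.
\end{proof}

Under the assumption of the corollary, every run with $V\in[a,b]$ that meets the assumptions of Theorem~\ref{thm:proxy} therefore satisfies
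\begin{equation}\label{eq:uniform}
\abs{V-H_i}\le\frac{t_i}{B_i},\qquad
\abs{T_i^p}\le t_i^p,\qquad
\abs{v_{i+1}}\le\floor{\beta_{i+1}t_i^p+\Omega_{i+1}}
\end{equation}
for all $i\in\nats$.
Both main results are now proved.
The next two sections check their assumptions for the two algorithms of~\cite{fbehl}.

\section{DSM for Division}\label{sec:division}

Take $V=X/Y$ with $X\in[1/2,1)$ and $Y\in[1,2)$.
Suppose that an approximate reciprocal $g=(1+\sigma)/Y$ is available, where $\sigma$ may depend on $Y$ but $\abs{\sigma}\le\Sigma$ for a constant $\Sigma$.
The algorithm computes remainders and proxies by
\[
R_0=X,\qquad R_{i+1}=\beta_{i+1}R_i-v_{i+1}Y,\qquad T_i^p=gR_i.
\]
The recurrence for $R_i$ is~\eqref{eq:tail} multiplied by $Y$.
Hence $R_i=YT_i$ and $T_i^p=(1+\sigma)T_i$.
The constant functions $\psi_i\equiv\sigma$ and $\Psi_i\equiv\Sigma$ meet the assumptions of the theorem and the corollary, so~\eqref{eq:uniform} holds with $[a,b]=[1/4,1]$.

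\section{DSM for Square Root}

Take $V=\sqrt X$ with $X\in[1/4,1)$, and suppose that $g=(1+\sigma)/V$ is available, again with $\abs{\sigma}\le\Sigma$.
Put $\mu_0=2$ and $\mu_i=1$ for $i\ge1$.
Now the algorithm computes
\[
R_0=\frac X2,\qquad
R_{i+1}=\beta_{i+1}R_i-v_{i+1}\frac{H_{i+1}+H_i}{2},\qquad
T_i^p=\mu_i\,gR_i.
\]
Each step subtracts $(H_{i+1}^2-H_i^2)/2$ from $R_i/B_i$, so $R_i=B_i(V^2-H_i^2)/2$.
Substituting $H_i=V-T_i/B_i$ gives
\[
T_i^p=\mu_i(1+\sigma)\Bigl(1-\frac{T_i}{2VB_i}\Bigr)T_i.
\]
For $i=0$ this equals $(1+\sigma)T_0$, and we take $\psi_0\equiv\sigma$ and $\Psi_0\equiv\Sigma$.
For $i\ge1$ and $u>0$ we take
\[
\psi_i(u,t)\equiv\sigma-\frac{(1+\sigma)t}{2uB_i},\qquad
\Psi_i(u,s)\equiv\Sigma+\frac{(1+\Sigma)s}{2uB_i};
\]
the values at $u=0$ play no role.
Then $\abs{\psi_i(u,t)}\le\Psi_i(u,\abs{t})$, and $\Psi_i$ is non-decreasing in $s$.
The assumption of the corollary holds because $1/u$ is a monomial.
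So~\eqref{eq:uniform} holds with $[a,b]=[1/2,1]$.

\section{Application}

In Section~\ref{sec:division} choose $\Sigma=2^{-9}$, and let $\beta_i=2^7$ and $\Omega_i=5/8$ for all $i\ge1$.
Then $\tau_{i+1}=\tau_i/4+5/8$, so
\[
t_i=\tau_i(1)=\frac{5+4^{-i}}{6},\qquad t_i^p=\frac{513}{512}\,t_i.
\]
By~\eqref{eq:uniform}, the first four digits have magnitudes at most $128$, $112$, $108$ and $107$, in agreement with~\cite[Table~1]{fbehl}.

Adding gaps in the proof of Theorem~\ref{thm:proxy} need not lose anything.
Run Algorithm~\ref{alg:proxy} with $V=2/3$, $\beta_i=4$, $\psi_i\equiv-1/16$ and $\Psi_i\equiv1/16$.
Select digits by rounding to nearest with ties to even, so that $\Omega_i=1/2$.
If $T_i=2/3$, then $T_i^p=5/8$, $v_{i+1}=2$ and $T_{i+1}=2/3$.
Since $2/3$ is also the fixed point of $\tau\mapsto\tau/4+1/2$, we have $T_i=\tau_i(V)$ at every step.

\section{Conclusion}

Apart from induction and elementary manipulation of inequalities, the Proxy Theorem and its corollary need only the monotonicity of $u^n$ and the limit $2^{1/N}\to1$.
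Unlike the proofs in~\cite{fbehl}, those given here have not been machine checked.

The proof of Corollary~\ref{cor:endpoint} never uses that the exponents in a monomial are integers.
It holds word for word if $\pee$, in both the assumption and the proof, is enlarged to allow real exponents.
That class contains non-convex functions such as $\sqrt u$, so a proof by convexity would first need a change of variable, such as the logarithmic one used in geometric programming~\cite{bkvh}.

\end{document}
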